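# A Short Proof of the Characterization of Universal Online Learnability for General Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Wang proved that every data process admits universally consistent online learning under a binary concept class if and only if the class has no infinite VCL tree. We give a short proof that uses only the Sauer–Shelah lemma and basic probability. It needs no infinite games, measurable winning strategies, partial concept classes, concentration bounds, or indifferent trees. The learner is a halving rule for a single prior on label strings. It makes $O(\log n)$ mistakes almost surely, which is optimal in general, and it needs no regularity assumption on the class. The same rule gives their two characterizations by countable sets of experts.

## 1 Introduction

In online learning under a data process, the instances $X_1,X_2,\dots$ form an arbitrary stochastic process. The learner predicts each label before seeing it, and wants its fraction of mistakes to vanish almost surely. The labels are constrained by a concept class $\mathcal H$. Hanneke and Wang (2024) answered three questions about this model:

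- Under which classes can every process be learned, by a rule that may depend on the law of the process?
- Under the remaining classes, which processes can be learned?
- When does one rule learn all the learnable processes?

The first question is the hardest, and the answer is that $\mathcal H$ must have no infinite VCL tree. Their proof of sufficiency starts from a universally measurable winning strategy in a Gale–Stewart game, which Bousquet et al. (2021) obtain by descriptive set theory. The strategy induces a partial concept class. This class is learned in growing batches by counting shattered subsets, with a restart whenever the game advances. Azuma's inequality then gives $O(n^{3/4}\sqrt{\log n})$ mistakes. Their proof of necessity uses the indifferent-tree theorem of Bousquet et al. (2023).

We replace this with three direct arguments.

1. Any prior on label strings, even one that depends on future instances, gives an online rule whose mistakes are bounded by about the code length of the true labels (Lemma 9).
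2. A prior chosen to succeed on events of maximal probability succeeds almost surely, because anything left over would yield an infinite VCL tree (Lemma 10).
3. An infinite VCL tree survives a suitable labeling of any one point. This is enough to build an unlearnable sequence (Lemma 11 and Theorem 12).

Section 2 states the results and Section 3 gives two examples. Section 4 proves the VCL characterization. Section 5 answers the second and third questions. We do not revisit two further results of Hanneke and Wang: their Littlestone-tree criterion, whose substantial direction they quote from Bousquet et al. (2021), and their extension to the agnostic case.

### 1.1 More Related Work

The closest later work is Hanneke and Wang (2026), which extends the characterization to countable label spaces using a new Gale–Stewart game and indifferent trees. It also proves an $O(\log n)$ mistake bound when the whole instance sequence is known in advance. Voitovych et al. (2026) obtain $O(d\log n)$ expected mistakes under a process that the learner can simulate, when the target lies in a class of finite VC dimension $d$.

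Our ingredients have classical sources. Halving and its weighted form are in Littlestone (1988) and Littlestone and Warmuth (1994), and mixing priors on strings goes back to Solomonoff (1964). Combining halving with the Sauer–Shelah lemma is standard for a known instance sequence; see Hanneke, Moran and Shafer (2023). Averaging over future instances is already used by Hanneke and Wang (2024), and in the random playout method of Rakhlin, Shamir and Sridharan (2012).

Lemma 10 follows the pattern of the Cantor–Bendixson theorem, carried out by the exhaustion argument of measure theory, as in Halmos and Savage (1949). Lemma 11 takes the place of the Ramsey-type argument of Bousquet et al. (2023), and the doubling blocks in Theorem 12 come from Hanneke and Wang (2024). Section 5 follows their plan, including their use of the experts of Ben-David, Pál and Shalev-Shwartz (2009).

## 2 Preliminaries and Main Results

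**Model Setting.** The instance space $\mathcal X$ is a non-empty separable metrizable space with its Borel $\sigma$-algebra. The class $\mathcal H$ is any non-empty set of measurable functions $\mathcal X\to\{0,1\}$. A process $\mathbb X=(X_t)_{t\ge1}$ is a sequence of $\mathcal X$-valued random variables, and $\omega$ denotes an outcome of the underlying probability space.

An online learning rule predicts $\hat Y_t\in\{0,1\}$ as a measurable function of $(X_{\le t},Y_{<t})$. We write $M_n=\sum_{t\le n}\mathbb I[\hat Y_t\ne Y_t]$. Logarithms are in base 2.

Strings are finite and binary, and $s\preceq u$ means that $s$ is a prefix of $u$. A string $s$ is *realizable at $\omega$* if some $h\in\mathcal H$ has $h(X_t(\omega))=s_t$ for all $t\le|s|$.

**Definition 1.** $\mathrm R(\mathcal H,\mathbb X)$ is the set of label processes $\mathbb Y=(f(X_t))_{t\geq 1}$, with $f$ non-random and measurable, such that almost surely every prefix $Y_{\le n}$ is realizable. The function $f$ need not belong to $\mathcal H$.

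**Definition 2.** A rule is *(strongly universally) consistent* under $\mathbb X$ if $M_n/n\to0$ almost surely for every $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$. If such a rule exists, $\mathbb X$ *admits universal online learning*. If one rule is consistent under all such processes, $\mathcal H$ is *optimistically universally online learnable*.

**Definition 3** (Bousquet et al., 2021). An *infinite VCL tree* for $\mathcal H$ is a rooted tree in which, for every $k\ge1$, each node at depth $k-1$ carries a $k$-tuple of instances and has one child for each pattern in $\{0,1\}^k$. Every finite path from the root must be *realized* by some $h\in\mathcal H$: at each step of the path, $h$ labels the tuple of the parent with the pattern of the child.

The main theorem is Theorem 9 of Hanneke and Wang (2024), to which we add a rate.

**Theorem 4.** *Every process admits universal online learning under $\mathcal H$ if and only if $\mathcal H$ has no infinite VCL tree. In that case, for every $\mathbb X$ there is a rule such that, for every $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$, almost surely $M_n=O(\log n)$.*

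The implied constant may depend on $\mathbb Y$ and $\omega$.

As in the construction of Hanneke and Wang, an *expert* $e$ outputs in round $t$ a bit $e(X_{\le t})$ that depends measurably on the instances so far. It is *memoryless* if its output is $g(X_t)$ for a fixed function $g$. A list of experts $e_1,e_2,\dots$ *fits* $\mathbb X$ if, for every $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$, there is a non-random sequence $i_n\to\infty$ with $\log i_n=o(n)$ and

$$\min_{i\le i_n}\frac1n\sum_{t\le n}\mathbb I[e_i(X_{\le t})\ne Y_t]\longrightarrow0\quad\text{almost surely.}\tag{1}$$

Equivalently, the limit superior of the left side has expectation zero. The next two results are their Theorems 11 and 12, stated here for every class.

**Theorem 5.** *A process admits universal online learning if and only if some list of experts fits it. The experts can be taken to be memoryless.*

**Theorem 6.** *A class is optimistically universally online learnable if and only if a single list of experts fits every process that admits universal online learning.*

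Call a set $T$ of strings *thin* if there is an integer $d$ such that each level $T^n=T\cap\{0,1\}^n$ has at most $(n+1)^d$ elements. We quote one combinatorial fact.

**Lemma 7** (Sauer, 1972; Shelah, 1972). *A subset of $\{0,1\}^n$ with more than $\sum_{i<k}\binom ni$ elements shatters some $k$ coordinates, that is, it displays all $2^k$ patterns on them. In particular, if $T$ is not thin, then for every $k$ some level of $T$ shatters $k$ coordinates.*

## 3 Examples

The first example shows that the rate in Theorem 4 cannot be improved in general.

**Example 1.** Thresholds on $\mathbb R$ shatter no pair, so they have no infinite VCL tree. List the dyadic rationals of $(0,1)$ by increasing denominator. An adversary running a binary search has one freely labeled point for each denominator. It therefore forces $j$ mistakes in the first $2^j-1$ rounds, for every $j$.

The second shows the idea behind the upper bound.

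**Example 2.** Let $\mathcal X=\mathbb N$ and $X_t=t$. Let $\mathcal H$ consist of the functions supported in a single interval $[2^j,2^{j+1})$. The set of realizable strings is not thin. However, the realizable extensions of any string containing a 1 form a thin set. Once these countably many thin sets are removed, only the all-zero strings remain, and they form a thin set too.

Other classes need more rounds of removal, and for a random process the removals depend on $\omega$. Lemma 10 avoids the iteration by making one maximal choice.

## 4 When All Processes Admit Universal Online Learning

We prove Theorem 4, beginning with sufficiency.

### 4.1 Sufficiency

Fix a process $\mathbb X$.

**Definition 8.** A *prior* is a family of random variables $W(s)\in[0,1]$, one for each string $s$, such that $W(s0)+W(s1)\le W(s)$.

A prior may depend on the whole process, including its future. For each $s\in\{0,1\}^t$, fix a measurable $q_s:\mathcal X^t\to[0,1]$ with $q_s(X_{\le t})=\mathbb E[W(s)\mid X_{\le t}]$ almost surely.

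> **Algorithm 1 (Conditional halving).** In round $t$, predict the bit $b$ that maximizes $q_{Y_{<t}b}(X_{\le t})$. Break ties in favor of 0.

**Lemma 9.** *For every prior $W$ and every $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$, Algorithm 1 almost surely satisfies*

$$M_n\le\log\frac1{W(Y_{\le n})}+2\log n\qquad\text{for all large }n.$$

*Proof.* Fix $t$ and put $a_b=q_{Y_{<t}b}(X_{\le t})$. The variables $Y_{\le t}$, $M_{t-1}$ and $M_t$ are measurable functions of $X_{\le t}$. Splitting over the finitely many values of $Y_{\le t}$ gives

$$a_{Y_t}=\mathbb E[W(Y_{\le t})\mid X_{\le t}],\qquad a_0+a_1\le\mathbb E[W(Y_{<t})\mid X_{\le t}].$$

We always have $a_{Y_t}\le a_0+a_1$, and a mistake in round $t$ implies $2a_{Y_t}\le a_0+a_1$. Hence

$$\mathbb E\big[2^{M_t}W(Y_{\le t})\big]=\mathbb E\big[2^{M_t}a_{Y_t}\big]\le\mathbb E\big[2^{M_{t-1}}(a_0+a_1)\big]\le\mathbb E\big[2^{M_{t-1}}W(Y_{<t})\big].$$

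By induction, $\mathbb E[2^{M_n}W(Y_{\le n})]\le1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $2^{M_n}W(Y_{\le n})\le n^2$ for all large $n$. ∎

Say that $W$ *covers* a sequence $y\in\{0,1\}^{\mathbb N}$ at $\omega$ if $\log(1/W(y_{\le n}))=O(\log n)$ at that outcome. It remains to find a prior that covers the labels. We use three observations.

**(O1) Mixing.** If $W_1,W_2,\dots$ are priors, so is $\sum_j2^{-j}W_j$. At each $\omega$, it covers every sequence that some $W_j$ covers.

**(O2) Thin sets.** Let $T$ be a random set of strings, meaning that each $\{s\in T\}$ is an event. Define

$$W_T(s)=\sum_{n\ge0}\frac1{(n+1)(n+2)}\cdot\frac{|\{u\in T^n:s\preceq u\}|}{|T^n|},$$

where empty levels contribute 0. This is a prior. At any $\omega$ where $T$ is thin, it covers every $y$ whose sufficiently long prefixes all lie in $T$: the $n$th term alone bounds $W_T(y_{\le n})$ below by an inverse polynomial.

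**(O3) Exhaustion.** A non-empty family of events that is closed under countable unions has a *largest* member, one that contains each member up to a null set. Indeed, take the union of a sequence of members whose probabilities tend to the supremum.

**Lemma 10.** *If $\mathcal H$ has no infinite VCL tree, there is a prior $W$ such that every $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$ is almost surely covered by $W$.*

*Proof.* The outcomes at which a string $s$ is realizable need not form an event. So, using (O3), let $R_s$ be a largest event throughout which $s$ is realizable. Call a sequence $y$ *admissible at $\omega$* if $\omega\in R_s$ for every prefix $s$ of $y$. Each $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$ is almost surely admissible, because each of the countably many events $\{s\preceq\mathbb Y\}$ lies in $R_s$ up to a null set.

*The prior.* Say that an event $A$ *settles* $s$ if some prior covers, at every $\omega\in A$, all admissible sequences that extend $s$. The empty event settles $s$. By (O1), the events that settle $s$ are closed under countable unions. Let $A_s$ be a largest one. Mixing over all strings gives one prior $W$ such that

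$$W\text{ covers }y\text{ at }\omega\text{ whenever }y\text{ is admissible and }\omega\in A_s\text{ for some }s\preceq y.\tag{2}$$

Define the random sets of leftover strings

$$K=\{s:\omega\in R_s\setminus A_s\},\qquad K_s=\{u\in K:s\preceq u\}.$$

By (2), an admissible sequence that $W$ fails to cover has all its prefixes in $K$. It therefore suffices to show that $K$ is almost surely empty.

*No leftover string has a thin set of extensions.* Fix $s$. On the event $\{K_s\text{ is thin}\}$, every admissible extension of $s$ that is not covered by $W$ is covered by $W_{K_s}$, by (O2). So this event settles $s$, with the prior $(W+W_{K_s})/2$, and hence it lies in $A_s$ up to a null set. Since $s\in K$ implies $\omega\notin A_s$, we conclude that almost surely

$$K_s\text{ is not thin for any }s\in K.\tag{3}$$

*The tree.* Suppose that at some $\omega$, (3) holds and $K$ is non-empty. We build an infinite VCL tree, attaching a string of $K$ to each node. Attach any string of $K$ to the root.

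Consider a node at depth $k-1$ with attached string $s$. By (3) and Lemma 7, some level of $K_s$ shatters $k$ coordinates $t_1,\dots,t_k$. Give the node the tuple $(X_{t_1}(\omega),\dots,X_{t_k}(\omega))$. To its child $b\in\{0,1\}^k$, attach a string from that level with pattern $b$ on these coordinates.

Along a finite path from the root, each string extends the previous one, so the last string displays every pattern on the path. That string lies in $K$, so it is realizable at $\omega$, and a concept that realizes it realizes the path. This is an infinite VCL tree, a contradiction. Hence $K$ is almost surely empty. ∎

Lemmas 9 and 10 give $M_n=O(\log n)$ almost surely. This proves sufficiency.

### 4.2 Necessity

Call a class *rich* if it has an infinite VCL tree. A rich class is non-empty.

**Lemma 11.** *Let $\mathcal G$ be rich.*

*(a) For every $x\in\mathcal X$, one of the two classes $\mathcal G_b=\{h\in\mathcal G:h(x)=b\}$ is rich.*

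*(b) For every $k$, there are $x_1,\dots,x_k$ such that $\{h\in\mathcal G:(h(x_1),\dots,h(x_k))=b\}$ is rich for all $b\in\{0,1\}^k$.*

*Proof.* Fix an infinite VCL tree for $\mathcal G$. Any subclass that realizes all finite paths from the root through a given node $v$ is rich. To see this, take the subtree rooted at $v$, shorten its tuples to the required lengths, and keep only the children whose patterns are 0 on the discarded points.

For (b), take the tuple of a node at depth $k-1$ and apply this observation to each child.

For (a), if $\mathcal G_0$ realizes every finite path from the root, it is rich. Otherwise it fails to realize the path to some node $v$. Then all paths through $v$ are realized by $\mathcal G_1$, so $\mathcal G_1$ is rich. ∎

**Theorem 12.** *If $\mathcal H$ has an infinite VCL tree, then some deterministic sequence $x_1,x_2,\dots$ does not admit universal online learning, even by randomized rules.*

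*Proof.* Once $x_1,\dots,x_{|s|}$ are chosen, call the string $s$ *rich* if $\{h\in\mathcal H:h(x_t)=s_t\text{ for all }t\le|s|\}$ is rich. Put $n_j=2^j-1$. List all strings as $s^{(1)},s^{(2)},\dots$ in order of length, so that $|s^{(j)}|\le n_{j-1}$.

Stage $j$ chooses the block of instances $x_t$ with $n_{j-1}<t\le n_j$. If $s^{(j)}$ is not rich, choose the block arbitrarily. If it is rich, apply Lemma 11(a) repeatedly to extend it to a rich string $u^{(j)}$ of length $n_{j-1}$. Then use Lemma 11(b) to choose the block so that every extension of $u^{(j)}$ to length $n_j$ is rich. This defines the sequence without reference to any rule.

Now fix a rule. We build the labels starting from the empty string, which is rich. The current rich string equals $s^{(j)}$ for some $j$. Extend it to $u^{(j)}$. Then label block $j$ one point at a time, each time with a label that the rule gets wrong with probability at least $1/2$. The result is a longer rich string, so the step can be repeated forever.

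Every prefix of the resulting sequence $y$ is realizable. In particular, repeated instances receive equal labels. So $y_t=f(x_t)$ for a function $f$ that vanishes off the sequence and is therefore measurable.

For infinitely many $j$ we have $\mathbb E M_{n_j}\ge(n_j-n_{j-1})/2\ge n_j/4$. By bounded convergence, $M_n/n$ cannot tend to zero almost surely. ∎

This completes the proof of Theorem 4.

## 5 Classes with an Infinite VCL Tree

Theorems 5 and 6 follow from the next two lemmas, apart from the claim about memoryless experts, which is proved in Appendix A. The lemmas hold for every class.

**Lemma 13.** *For every list of experts, there is a rule that is consistent under every process that the list fits.*

*Proof.* For a string $z$ of length $n$ with $m$ ones, let $\lambda(z)=1/\big((n+1)\binom nm\big)$. This is Laplace's prior, and $\lambda(z0)+\lambda(z1)=\lambda(z)$. Write $e[n]$ for the string of the first $n$ outputs of $e$, and $\oplus$ for bitwise addition modulo 2. Then

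$$W(s)=\sum_{i\ge1}\frac{\lambda\big(s\oplus e_i[|s|]\big)}{i(i+1)}$$

is a prior. This formula is a measurable function of $X_{\le|s|}$, so we may use it as $q_s$. Algorithm 1 then does not depend on the law of $\mathbb X$.

Suppose the list fits $\mathbb X$, and fix $\mathbb Y\in \mathrm R(\mathcal H,\mathbb X)$. By (1), the best of the first $i_n$ experts makes $m_n=o(n)$ errors in $n$ rounds, almost surely. Therefore

$$\log\frac1{W(Y_{\le n})}\le\log\big(i_n(i_n+1)\big)+\log(n+1)+\log\binom n{m_n}=o(n).$$

Lemma 9 gives $M_n=o(n)$ almost surely. ∎

**Lemma 14.** *For every rule, there is a list of experts that fits every process under which the rule is consistent.*

*Proof.* For a finite set $J\subset\mathbb N$, let the expert $e_J$ run the rule, flip its predictions in the rounds of $J$, and feed its own outputs back to the rule as labels. If $J$ is the set of rounds up to $n$ in which the rule errs on $\mathbb Y$, then $e_J[n]=Y_{\le n}$, by induction on the round.

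For $n\ge1$ and $0\le m\le n$, define

$$E_{n,m}=\{e_J:J\subseteq\{1,\dots,n\},\ |J|=m\},\qquad N_{n,m}=(n+1)^3\binom nm.$$

Then $|E_{n,m}|\le N_{n,m}$, and some member of $E_{n,M_n}$ outputs $Y_{\le n}$.

List the groups $E_{n,m}$ in non-decreasing order of $N_{n,m}$, allowing repeated experts. At most $N$ groups have $N_{n,m}\le N$, since this forces $m+1\le n+1\le N^{1/3}$. So each member of $E_{n,m}$ has index at most $N_{n,m}^2$. In particular, an expert of index at most $I_n=N_{n,M_n}^2$ outputs $Y_{\le n}$.

Suppose $M_n=o(n)$ almost surely. Then $\log I_n=o(n)$ almost surely, and it remains to replace $I_n$ by a non-random bound. Choose $r_1<r_2<\cdots$ with

$$\Pr\big[I_n>2^{n/k}\text{ for some }n\ge r_k\big]\le2^{-k}.$$

Put $i_n=\lceil2^{n/k}\rceil$ for $r_k\le n<r_{k+1}$, and $i_n=1$ for $n<r_1$. Then $\log i_n=o(n)$. By the Borel–Cantelli lemma, almost surely $n\le I_n\le i_n$ for all large $n$. Thus $i_n\to\infty$ and (1) holds. ∎

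## A Omitted Proof: Memoryless Experts in Theorem 5

Hanneke and Wang write the output of an expert as $e_i(X_t)$, while the experts they construct read all of $X_{\le t}$. We show that Theorem 5 holds under the narrower reading too.

*Proof.* Fix $\mathbb X$ and a rule that is consistent under it. In the notation of Lemma 14, let $L_{n,m}=\{e[n]:e\in E_{n,m}\}$. This is a random set of at most $\binom nm$ strings.

Build a group $G_{n,m}$ of memoryless experts greedily. Start with the constant 0. As long as some memoryless expert $g$ satisfies

$$\Pr\big[g[n]\in L_{n,m}\text{ and }g[n]\ne g'[n]\text{ for all }g'\in G_{n,m}\big]>(n+1)^{-3},\tag{4}$$

add it to the group. Each addition raises, by more than $(n+1)^{-3}$, the expected number of strings of $L_{n,m}$ that the group outputs. So there are fewer than $N_{n,m}$ additions, and $|G_{n,m}|\le N_{n,m}$.

Let $\mathbb Y=f(\mathbb X)\in \mathrm R(\mathcal H,\mathbb X)$. For each finished group, $f$ fails (4). Since $Y_{\le n}\in L_{n,M_n}$, a union bound over $m$ shows that some member of $G_{n,M_n}$ outputs $Y_{\le n}$, except with probability at most $(n+1)^{-2}$. By the Borel–Cantelli lemma, almost surely this happens for all large $n$. The rest of the proof of Lemma 14 now applies with $G_{n,m}$ in place of $E_{n,m}$. ∎

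**Remark.** In Theorem 6 the experts cannot be required to be memoryless. The class of all binary functions on $\mathbb N$ is optimistically universally online learnable (Hanneke, 2021; Blanchard, 2022). Given a memoryless list, build a sequence in blocks, where block $j$ has length $2^j$ and ends at time $n=2^{j+1}-2$. By the pigeonhole principle, there are two unused points that none of the first $2^n$ experts distinguishes. Let the block alternate between them, and label them 0 and 1. Memorization is consistent on this sequence, but each of those experts makes at least $n/4$ errors by time $n$, so the list does not fit it.
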